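# Time-varying coefficients for panel count data under delayed entry: identification and the $n^{-1/6}$ minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional mean model with a time-varying coefficient describes the number of events since the time origin, but in many studies counting starts at a later entry time. We determine what can then be learned about the coefficient. It is identified when the covariate takes at least four values, and three values are not enough. Its minimax rate in the uniform norm is exactly $n^{-1/6}$, for any number of derivatives, and whether each subject is seen once or monitored continuously. A shifted local polynomial estimator attains this rate without a Poisson assumption, and keeps the usual nonparametric rate at every fixed nonconstant coefficient. Time variation of size $\delta$ can be detected if and only if $n\delta^4\to\infty$, whereas its direction and the baseline mean can be recovered if and only if $n\delta^6\to\infty$.

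## 1. Introduction

A panel count study records how many recurrent events occur between successive visits. Often the time scale is age, while recording begins only at enrolment. In the wheezing study analysed by Wang & Yu (2019), for instance, infants were enrolled at a mean age of 10.8 months and followed by monthly calls, and the effect of a cytokine was reported as a function of age. The model used there is
$$E\{N(t)\mid Z=z\}=m(t,z)=\mu_0(t)\exp\{\beta(t)z\},\tag{1}$$
where $N(t)$ counts all events since the origin. If counting starts at an entry time $L>0$, only the increments $N(t)-N(L)$ are seen. This is harmless for a constant $\beta$, because the increments again have proportional means. When $\beta$ varies, their means are differences of two exponentials. We ask whether $\beta(t)$ can still be recovered, and how accurately.

Constant coefficients have been treated by estimating equations (Hu et al., 2003) and by likelihood (Wellner & Zhang, 2007). For time-varying coefficients, Zhao et al. (2018) and Guo et al. (2023) used splines, and Wang & Yu (2019) used a local partial likelihood. These methods take the cumulative count as observed. Delayed entry has been studied for recurrent events in intensity models, where the difficulty is the selection of survivors (Böhnstedt et al., 2023). We know of no study of model (1) in which the early counts are missing.

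We show that the coefficient remains identified, but that its minimax rate falls to $n^{-1/6}$. The obstruction can be seen by taking $\mu_0(t)=t$ and $\beta(t)=\pm\kappa/t$ after entry. Then
$$m(t,z)=t\pm\kappa z+\kappa^2z^2/(2t)+O(\kappa^3).\tag{2}$$
The linear term cancels from every increment, and the quadratic term does not depend on the sign. A falling effect and a rising effect therefore agree up to order $\kappa^3$. The main task is to prove that no pair of curves is harder to separate than these.

The closest mathematical results concern finitely many atoms. Exponential sums are identified by Prony's classical argument. The exponents $1/4$ and $1/6$ arise by moment matching in two-component mixtures (Chen, 1995; Heinrich & Kahn, 2018), and our lower bounds use that idea. For two signed atoms at distance $\delta$, Batenkov et al. (2021) found the error amplification factors $\delta^{-2}$ for locations and $\delta^{-3}$ for weights. In our problem the locations and weights are unknown functions. Applying such bounds at each time would give only the cube root of the smoothing error, which is slower than $n^{-1/6}$ for every smoothness. We prove instead a stability inequality for whole curves, in a weak norm in which the noise has order $n^{-1/2}$. It also shows that the factor $\delta^{-2}$ can be improved when follow-up has no gap.

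The model and the estimator are described in §2, and the theorems are stated in §3. A calculation for a small cohort is given in §4, and §5 discusses consequences and limitations. All proofs are in the appendices.

## 2. The mean model under delayed entry and shifted local estimation

### 2.1. The mean of the observed increments

Subject $i$ has a scalar covariate $Z_i$, enters at time $L_i$, and is visited at one or more times in $(L_i,\tau]$. A visit at time $t$ records $N_i(t)-N_i(L_i)$. The $n$ subjects are independent and identically distributed, and the entry and visit times are independent of $N_i$ given $Z_i$. We call the joint law of these times and $Z_i$ the design.

The estimator uses one visit $T_i$ per subject, chosen without reference to the counts, for example at random. Put $X_i=(L_i,T_i,Z_i)$ and $Y_i=N_i(T_i)-N_i(L_i)$. Then
$$E(Y_i\mid X_i)=D(X_i),\qquad D(l,t,z)=m(t,z)-m(l,z).$$

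Fix an entry window $A=[a,a_1]$ and a visit window $B=[a_2,\tau]$, where $0<a\le a_1\le a_2<\tau$. The window $A$ is a single point if everyone enters at the same age. We estimate $\beta$ and $\mu_0$ on $\mathcal T=A\cup B$. Let $\lambda_A$ and $\lambda_B$ be the uniform probability measures on the windows, let $Q$ be a given nondegenerate probability measure on $[-1,1]$, and set $\Lambda=\lambda_A\times\lambda_B\times Q$. For a function $g$ on $\mathcal T$, write $\bar g=\int g\,d\lambda_A$.

With $\mathbf z=(1,z,z^2,z^3)$, define
$$U(t)=(U_0,U_1,U_2,U_3)(t)=\int\mathbf z\,m(t,z)\,dQ(z),\qquad u=(U_0,U_1),\qquad V=(U_2,U_3).$$
Let $\phi(b)=\int e^{bz}dQ(z)$. The function $\rho=\phi'/\phi$ is smooth and has a positive derivative. Define $f$ and $F$ by
$$f\{\rho(b)\}=\{\phi''(b),\phi'''(b)\}/\phi(b),\qquad F(u_0,u_1)=u_0f(u_1/u_0).$$
Model (1) gives
$$\beta=\rho^{-1}(U_1/U_0),\qquad \mu_0=U_0/\phi(\beta),\qquad V=F(u).\tag{3}$$
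The increments determine $U-\bar U$ directly. What is missing is the vector $v^*=\bar u\in\mathbb R^2$ of pre-entry moments, and we recover it from the last equation in (3).

### 2.2. Local polynomial estimation with an estimated shift

The construction uses the smoothness $r$ and the bound $M$ of §3. Let $J$ be the smallest power of two that is at least $(n/\log n)^{1/(2r+1)}$, and put $\chi(s)=\{s\log(e/s)\}^{1/2}$ for $0<s\le1$.

First we reweight the design towards $\Lambda$, using the idea of balancing weights (Zubizarreta, 2015). A slab $S$ is a subset of $A\times B\times[-1,1]$ obtained by restricting $l$ or $t$ to a dyadic subinterval of its window, of relative length between $1/J$ and $1$. A one-point window is not subdivided. A box $E$ is any product of three intervals. For a signed measure $\nu$, put
$$\|\nu\|_\Box=\max_S\sup_E|\nu(S\cap E)|/\chi\{\Lambda(S)\}.$$
Write $\mathbb P_n^w$ for the measure with mass $w_i/n$ at $X_i$. Let $\hat w$ minimize the convex function $\|\mathbb P_n^w-\Lambda\|_\Box$ over $w\in[0,M]^n$, with $w_i=0$ when $(L_i,T_i)\notin A\times B$.

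Next we smooth. Divide each window $W$ into $J$ equal bins. Let $K_W$ be the kernel of the orthogonal projection in $L_2(\lambda_W)$ onto the functions that are polynomials of degree less than $r$ on each bin. If $A$ is a point, take $K_A=1$. With $\mathbf Z_i=(1,Z_i,Z_i^2,Z_i^3)$, estimate $U-\bar U$ by $\hat U=(\hat u,\hat V)$, where
$$\hat U(t)=\begin{cases}n^{-1}\sum_i\hat w_i\{1-K_A(t,L_i)\}Y_i\mathbf Z_i,&t\in A,\\[2pt] n^{-1}\sum_i\hat w_iK_B(t,T_i)Y_i\mathbf Z_i,&t\in B\setminus A.\end{cases}$$

Finally we search over two parameters. In the spirit of the multiscale statistics of Dümbgen & Spokoiny (2001), define
$$\|g\|_*=\max_{W\in\{A,B\}}\ \sup_{I\subset W}\ \Big|\int_I(g-\bar g)\,d\lambda_W\Big|\Big/\chi\{\lambda_W(I)\},$$
where $I$ ranges over intervals with $\lambda_W(I)>0$. Let
$$\mathcal K_M=\{(u_0,u_1):e^{-M}/(2M)\le u_0\le2Me^M,\ \ \rho(-2M)\le u_1/u_0\le\rho(2M)\}.$$
This set is compact and convex. Call $v\in\mathbb R^2$ feasible if $\hat u(t)+v\in\mathcal K_M$ for all $t\in\mathcal T$, and let $\hat v=(\hat v_0,\hat v_1)$ minimize
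$$\|\hat V-F(\hat u+v)\|_*\tag{4}$$
over feasible $v$. The estimators are
$$\hat\beta(t)=\rho^{-1}\left\{\frac{\hat U_1(t)+\hat v_1}{\hat U_0(t)+\hat v_0}\right\},\qquad\hat\mu_0(t)=\frac{\hat U_0(t)+\hat v_0}{\phi\{\hat\beta(t)\}}.\tag{5}$$
If no $v$ is feasible, set $\hat v=0$, $\hat\beta=0$ and $\hat\mu_0=1$.

Without the shift, (5) is an analogue of the local score equation and the Breslow estimator of Wang & Yu (2019), applied to counts since entry. The shift cannot be omitted. For a common entry age, the unshifted population ratio $\{U_1(t)-U_1(a)\}/\{U_0(t)-U_0(a)\}$ equals $\rho\{\beta(t)\}$ only if $\beta(t)=\beta(a)$.

## 3. Asymptotic properties

### 3.1. Identification

Write $\|g\|$ for the supremum norm of $g$ on $\mathcal T$ and $\operatorname{osc}g$ for the diameter of $g(\mathcal T)$. Put
$$\delta=\operatorname{osc}\beta,\qquad\hat\delta=\operatorname{osc}\hat\beta,\qquad\epsilon_n=(\log n/n)^{r/(2r+1)}.$$
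We use four conditions.

*Condition 1.* We have $L\ge a$ and $|Z|\le1$, and the law of $X$ is at least $\Lambda/M$.

*Condition 2.* The support of $Q$ has at least four points.

*Condition 3.* On $[a,\tau]$, the functions $\mu_0$ and $\beta$ have $r\ge1$ continuous derivatives, and they and these derivatives are bounded by $M$. Moreover, $\mu_0\ge1/M$ and $\partial m(t,z)/\partial t\ge1/M$ for $|z|\le1$.

*Condition 4.* We have $E(Y^4\mid X)\le M$.

Condition 1 allows entry and visit times to depend on the covariate and requires no smoothness of the design. The measure $Q$ may be uniform on an interval or on four values. Dependence between the events of a subject is unrestricted.

For a given design, let $\mathcal P$ be the set of conditional laws of $N$ that satisfy (1) and Conditions 3 and 4. We take $M$ larger than a constant depending on $A$, $B$ and $r$, so that $\mathcal P$ contains our Poisson examples. The constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, depend only on $A,B,Q,r,M$.

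**Theorem 1.** *(i) Under Conditions 1–3, $\beta$ is identified on $\mathcal T$. If $\delta>0$, so is $\mu_0$.*

*(ii) Suppose that $L\ge a$ and that $Z$ takes at most three values in $[-1,1]$. Then two Poisson members of $\mathcal P$ give the same law to the data, even under continuous observation on $[a,\tau]$, although $\beta$ is positive and decreasing in one and negative and increasing in the other.*

Thus a nonconstant effect reveals the mean number of events before entry, although none of those events is recorded.

### 3.2. Uniform convergence rates

**Theorem 2.** *Under Conditions 1–4, for $n\ge2$,*
$$E\|\hat\beta-\beta\|\lesssim\epsilon_n+\min\big(\delta+n^{-1/4},\ n^{-1/2}\delta^{-2}\big)\lesssim n^{-1/6},\tag{6}$$
$$E\|\hat\mu_0-\mu_0\|\lesssim\epsilon_n+n^{-1/2}\delta^{-3},\qquad E|\hat v-v^*|\lesssim n^{-1/2}\delta^{-3}.\tag{7}$$
*Uniformly over $\mathcal P$,*
$$\hat\delta\le C\delta+O_p(n^{-1/4}),\qquad\delta\le C\hat\delta+O_p(n^{-1/4}).\tag{8}$$
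*If $a_1=a_2$, then along any sequence in $\mathcal P$ with $n\delta^6\to\infty$,*
$$\|\hat\beta-\beta\|=O_p\big\{\epsilon_n+(\log n/n)^{1/2}\delta^{-1-1/(2r)}\big\}.\tag{9}$$

The estimator does not use $\delta$. At a fixed nonconstant $\beta$, the shift is root-$n$ consistent. Hence $\hat\beta$ is uniformly within $O_p(n^{-1/2})$ of the oracle estimator that uses $v^*$ in (5), and it converges at the usual rate $\epsilon_n$. Asymptotics at such a fixed parameter therefore hide the whole cost of delayed entry.

### 3.3. Minimax lower bounds

Let $\mathcal P(\delta_n)$ consist of the Poisson members of $\mathcal P$ with $\delta_n/2\le\delta\le2\delta_n$. Call an error $b_n$ *unavoidable* if, for all large $n$, every estimator $\check\beta$ based on all visits satisfies
$$\sup_{\mathcal P(\delta_n)}\operatorname{pr}(\|\check\beta-\beta\|\ge cb_n)\ge c.$$

**Theorem 3.** *Suppose that $L\ge a$, $|Z|\le1$ and $0<\delta_n\le\delta_0$, where $\delta_0$ is a sufficiently small constant.*

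*(i) If $\delta_n\le n^{-1/6}$, the error $\delta_n$ is unavoidable for every design, even under continuous observation on $[a,\tau]$.*

*(ii) If $\delta_n\ge n^{-1/6}$, $a_1<a_2$, and no entry or visit falls in $(a_1,a_2)$, the error $n^{-1/2}\delta_n^{-2}$ is unavoidable.*

*(iii) If $\delta_n\ge n^{-1/6}$, $L\in A$, and each subject has one visit, with density at most $M$ with respect to $\lambda_B$, the error $\epsilon_n+n^{-1/2}\delta_n^{-1-1/(2r)}$ is unavoidable.*

**Corollary 1.** *For every design satisfying Conditions 1 and 2,*
$$\inf_{\check\beta}\sup_{\mathcal P}E\|\check\beta-\beta\|\asymp n^{-1/6}.$$
*Moreover, the following hold for $\delta_n\to0$.*

*(i) A uniformly consistent test of $\delta=0$ against $\delta\ge\delta_n$ exists if and only if $n\delta_n^4\to\infty$.*

*(ii) The baseline $\mu_0$ can be estimated uniformly consistently over $\delta\ge\delta_n$ if and only if $n\delta_n^6\to\infty$.*

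*(iii) The direction of a monotone $\beta$ can be decided uniformly consistently over $\delta\ge\delta_n$ if and only if $n\delta_n^6\to\infty$.*

*All these statements remain true if the event times in $[a,\tau]$ are also observed.*

Between the scales $n^{-1/4}$ and $n^{-1/6}$, one can therefore establish that the effect changes with age, but not whether it rises or falls.

For the single-visit designs of Theorem 3(iii) that satisfy Conditions 1 and 2, the bounds also determine the local rates. If $a_1<a_2$ and $n^{-1/4}\le\delta_n\le\delta_0$, the minimax risk over $\mathcal P(\delta_n)$ has the exact order
$$\epsilon_n+\min(\delta_n,\ n^{-1/2}\delta_n^{-2}).$$
If $a_1=a_2$, the rate (9) is optimal within a factor $(\log n)^{1/2}$, and the error drops abruptly at the threshold. For $r=2$, it has order $n^{-1/6}$ at $\delta_n=n^{-1/6}$, but is $O_p(n^{-7/24})$ at $\delta_n=n^{-1/6}\log n$.

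## 4. Numerical illustration

The wheezing study had 105 children, 625 events and a median follow-up of 33.5 months, or roughly 0.18 events per child per month. We use these figures only to scale a hypothetical cohort in which counting starts at 10.8 months; this is not a reanalysis of the data.

Let $Z$ be uniform on $[-1,1]$, and consider Poisson processes with means
$$m_\pm(t,z)=0.18\,t\exp(\pm5.4z/t),\qquad t\ge10.8.$$
Between entry and 44 months, the mean ratio of $z=1$ to $z=-1$ falls from 2.72 to 1.28 under $m_+$, and rises from 0.37 to 0.78 under $m_-$.

With $s=5.4z/t$, the intensities are $0.18(1\mp s)e^{\pm s}$. Since $|s|\le1/2$, both exceed $0.18\times0.82$, and they differ by at most $0.18\times0.69|s|^3$. By (A7) below, the Kullback–Leibler divergence per child, under continuous observation without end, is at most
$$\frac{0.18\times0.69^2}{2\times0.82}\,E\int_{10.8}^\infty(5.4Z/t)^6\,dt<2.6\times10^{-4}.$$
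By Pinsker's inequality, any test between the two models based on 105 children has error probabilities summing to at least 0.88. Reducing both to 0.05 requires a divergence of at least $0.9\log19$, and hence more than 10,000 children.

## 5. Discussion

Our results have a consequence for treatment comparisons. The time-varying effect $\alpha(t)$ of a binary treatment $G$ is not identified on its own under delayed entry, since a constant can be added to the mean of one arm without changing any increment. Suppose, however, that the mean is $\mu_0(t)\exp\{\alpha(t)G+\beta(t)Z\}$, that our conditions hold in each arm, and that $\beta$ is nonconstant on $\mathcal T$. Theorems 1 and 2 recover both baselines $\mu_0$ and $\mu_0e^\alpha$, so $\alpha$ is identified and estimable at rate $\epsilon_n$.

All this information comes from the log-linear form of (1), and it is weak when the effect varies little. If the cumulative effect is the target, more frequent visits cannot replace information on the events before entry. We have not removed the logarithmic gap in (9), calibrated the test in Corollary 1 at a fixed level, or studied the finite-sample behaviour of (5).

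## Appendix 1

### Notation and lemmas

Let $B'$ be the right half of $B$. For a pair $(l,t)\in A\times B'$, write $\nabla g=g(t)-g(l)$. Divided differences, with repeated nodes allowed, are written $g[x_1,\ldots,x_j]$. Put $\mathcal I=[\rho(-4M),\rho(4M)]\subset(-1,1)$. On $(0,1]$, the function $\chi$ is increasing, $\chi(s)/s$ is decreasing, and $s\le\chi(s)\le1$.

The first lemma is a standard Chebyshev system argument; see Karlin & Studden (1966).

**Lemma 1.** *Under Condition 2, the $2\times2$ matrix with columns $f''(x)$ and $f'''(x)$ has a uniformly bounded inverse on $\mathcal I$. If a signed measure $\pi$ on at most four points of $\mathcal I$ satisfies $\int d\pi=\int x\,d\pi=0$, then*
$$\Big|\int x^2d\pi\Big|+\Big|\int x^3d\pi\Big|\lesssim\Big|\int f\,d\pi\Big|.$$

*Proof.* Let $\Gamma(x)=(1,x,f(x))\in\mathbb R^4$, and consider the matrix with columns $\Gamma[x_1],\ldots,\Gamma[x_1,\ldots,x_4]$. If it is singular, a nontrivial linear combination of the components of $\Gamma$ has four zeros, counted with multiplicity. Substitute $x=\rho(b)$ and multiply by $\phi(b)$. Then $b\mapsto\int P(z)e^{bz}dQ(z)$ has four zeros for some nonzero polynomial $P$ of degree at most three.

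Thus $P$ is orthogonal in $L_2(Q)$ to four functions $e_1,\ldots,e_4$ of the form $z^ke^{bz}$, where $k$ is less than the multiplicity assigned to the zero $b$. By Rolle's theorem, a nontrivial combination of the $e_j$ has at most three real zeros. So $\det\{e_j(z_k)\}$ has a constant nonzero sign on $z_1<\cdots<z_4$, as does the Vandermonde determinant. Andréief's identity and Condition 2 give
$$\det\Big(\int z^{i-1}e_j\,dQ\Big)=\int_{z_1<\cdots<z_4}\det(z_k^{i-1})\det\{e_j(z_k)\}\,dQ^4\ne0,$$
a contradiction. The matrix is therefore invertible, and its inverse is bounded on $\mathcal I^4$ by continuity.

Taking equal nodes proves the first assertion. For the second, Newton's interpolation formula gives $\int g\,d\pi=\sum_j\gamma_j\,g[x_1,\ldots,x_j]$, with coefficients that do not depend on $g$. The choice $g=\Gamma$ shows that $|\gamma|\lesssim|\int f\,d\pi|$. Now take $g(x)=x^2$ and $g(x)=x^3$. ∎

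**Lemma 2.** *Let $p,q,x,y$ be continuous on $\mathcal T$, with $p\asymp1$, $q\asymp1$, and $\nabla p\gtrsim1$ for every pair. Put $c_k=qy^k-px^k$, and suppose that $c_0$ and $c_1$ are constant. Let $\Delta=\|y-x\|>0$. Let $R$ be the diameter of $x(\mathcal T)\cup y(\mathcal T)$, and suppose that this set contains zero. Then*
$$\|c_k\|\lesssim\Delta R^{k-1},\qquad k=0,1,2.\tag{A1}$$
*Moreover, there is a constant $\sigma>0$ such that $\operatorname{osc}c_2\le\sigma\Delta R$ implies:*

*(i) $R\lesssim\Delta$, provided that $a_1=a_2$;*

*(ii) $|\nabla c_3|>\sigma\Delta R^2$ for every pair, whether or not $a_1=a_2$.*

*Proof.* Put $h=y-x$, and note that $\Delta\le R\le\operatorname{osc}x+2\Delta$. From $qh=c_1-c_0x$ we get $|c_0|\operatorname{osc}x\lesssim\Delta$, and hence $|c_0|R\lesssim\Delta$. The formula $c_k=c_0x^k+q(y^k-x^k)$ now gives (A1).

Assume that $\operatorname{osc}c_2\le\sigma\Delta R$. The implicit constants below do not depend on $\sigma$, which is taken small. Direct expansion gives
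$$c_1^2-c_0c_2=pqh^2,\qquad c_2=2c_1x-c_0x^2+qh^2.\tag{A2}$$
By the first identity and (A1), $\operatorname{osc}(pqh^2)\lesssim\sigma\Delta^2$. Thus $|h|\gtrsim\Delta$ everywhere, and $h$ has constant sign on each window. For $s$ and $s'$ in the same window, the second identity gives
$$c_2(s)-c_2(s')=\{x(s)-x(s')\}\{(qh)(s)+(qh)(s')\}+O(\Delta^2).$$
Consequently
$$|x(s)-x(s')|\lesssim\sigma R+\Delta.\tag{A3}$$
If the windows meet, then $R\lesssim\sigma R+\Delta$, which proves (i).

For (ii), suppose that $|\nabla c_3|\le\sigma\Delta R^2$ for some pair $(l,t)$. Put $\Sigma=x+y$ and $\Pi=xy$. The recurrence $c_{k+2}=\Sigma c_{k+1}-\Pi c_k$ yields
$$c_1\nabla\Sigma-c_0\nabla\Pi=\nabla c_2=O(\sigma\Delta R),$$
$$c_2(t)\nabla\Sigma-c_1\nabla\Pi=\nabla c_3-\Sigma(l)\nabla c_2=O(\sigma\Delta R^2).$$
By (A2), the determinant of this system has absolute value $(pqh^2)(t)\gtrsim\Delta^2$. Cramer's rule and (A1) give $|\nabla\Sigma|\lesssim\sigma R$ and $|\nabla\Pi|\lesssim\sigma R^2$. Since $h^2=\Sigma^2-4\Pi$, we obtain $|\nabla(h^2)|\lesssim\sigma R^2$.

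Next, $\nabla q=\nabla p\gtrsim1$, so $\nabla(pq)\gtrsim1$. Hence
$$\Delta^2\lesssim h^2(t)\nabla(pq)=\nabla(pqh^2)-(pq)(l)\nabla(h^2)\lesssim\sigma R^2.$$
On the other hand, $|\nabla x|\le|\nabla\Sigma|/2+\Delta$. Together with (A3), this gives $R\lesssim\sigma R+\Delta\lesssim\sigma^{1/2}R$, which is impossible for small $\sigma$. ∎

The next lemma is the stability inequality.

**Lemma 3.** *Assume Conditions 2 and 3, and let $u(t)+v\in\mathcal K_{2M}$ for all $t\in\mathcal T$. Put*
$$p=U_0,\qquad q=U_0+v_0,\qquad x=U_1/p,\qquad y=(U_1+v_1)/q,$$
*and define $\Delta$ and $R$ as in Lemma 2. Let $H=F(u+v)-F(u)$ and $\eta=\|H\|_*$. Then:*

*(i) $\Delta R^2\lesssim\eta$ and $|v|R^3\lesssim\eta$;*

*(ii) $R\lesssim\min(\operatorname{osc}x,\operatorname{osc}y)+\eta^{1/2}$;*

*(iii) if $a_1=a_2$, then either $R^3\lesssim\eta$ or $\Delta\lesssim\eta R^{-1-1/(2r)}\{\log(6/R)\}^{1/2}$.*

*Proof.* Note that $R\le2$. If $\Delta=0$, then $v_1=v_0x$ on $\mathcal T$, so $v=0$ or $R=0$, and all the assertions hold. Assume that $\Delta>0$.

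We have $H=qf(y)-pf(x)$. Choose $x_0\in x(\mathcal T)$, subtract $x_0$ from $x$ and $y$, and replace $f$ by $f(x_0+\cdot)$ minus its tangent at zero. Then $c_0=v_0$ and $c_1=v_1-x_0v_0$ are constant, so $H$ changes only by a constant. Now $f(0)=f'(0)=0$. Since $p'\ge1/M$, Lemma 2 applies. In particular, (A1) gives $|v|R\lesssim\Delta$.

*Step 1: pointwise bounds.* On a window of positive length, let $\langle g\rangle=\max_{0\le k\le r}R^{k/r}\sup|g^{(k)}|$. Leibniz's rule gives $\langle g_1g_2\rangle\lesssim\langle g_1\rangle\langle g_2\rangle$. The Landau–Kolmogorov inequality on an interval states that
$$\sup|g^{(k)}|\lesssim(\sup|g|)^{1-k/r}(\sup|g^{(r)}|)^{k/r}+\sup|g|.$$
It shows that $\langle x\rangle+\langle y\rangle\lesssim R$. We can write
$$H=c_0x^2f[0,0,x]+(c_1-c_0x)\{xf[0,0,x]+yf[0,x,y]\}.$$
The divided differences here have $r$ bounded derivatives in $t$. By (A1), $\langle H\rangle\lesssim\Delta R$, and hence $|H^{(r)}|\lesssim\Delta$.

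On an interval of relative length $s$, the function $H-\bar H$ is therefore within $C\Delta s^r$ of a polynomial of degree less than $r$. By scaling and equivalence of norms, the supremum of such a polynomial is at most $C/s$ times its largest absolute integral over a subinterval. Thus $\operatorname{osc}H\lesssim\eta\chi(s)/s+\Delta s^r$.

A difference of two values of $H$ is the integral of $f$ against a signed measure on at most four points, with zero mass and zero first moment. Lemma 1 therefore gives
$$\operatorname{osc}c_2+\operatorname{osc}c_3\lesssim\eta\chi(s)/s+\Delta s^r,\qquad0<s\le1.\tag{A4}$$

*Step 2: averaged bounds.* By Lemma 1 and Taylor's theorem, there is a bounded matrix $G$ such that $Gf(x)=(x^2,x^3)+g(x)$, where $|g(x)|\lesssim x^4$ and $|g'(x)|\lesssim|x|^3$. Hence
$$GH-(c_2,c_3)=c_0g(x)+q\{g(y)-g(x)\}=O(\Delta R^3).$$
The average of $\nabla H$ over $A\times B'$ has norm at most $2\eta$. A continuous real function on this connected set attains its average. So for each $k\in\{2,3\}$ there is a pair with
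$$|\nabla c_k|\lesssim\eta+\Delta R^3.\tag{A5}$$

*Step 3: proof of (i).* Suppose that $\eta\le\zeta^2\Delta R^2$, where $0<\zeta\le1/2$. Taking $s=\zeta R$ in (A4) gives $\operatorname{osc}c_2+\operatorname{osc}c_3\lesssim\zeta\Delta R$. For the pair in (A5) with $k=3$,
$$|\nabla c_3|\lesssim\min(\zeta/R,\ \zeta^2+R)\,\Delta R^2\lesssim\zeta^{1/2}\Delta R^2.$$
If $\zeta$ is a small constant, this contradicts Lemma 2(ii). So $\Delta R^2\lesssim\eta$, and the bound on $v$ follows.

*Step 4: proof of (ii).* Put $d=\operatorname{osc}x$, so that $|x|\le d$. We show that $R\lesssim d+\eta^{1/2}$, and may assume that $d/R$ is less than a small constant. Then $\Delta\gtrsim R$, and $c_1=q(y-x)+c_0x$ shows that $|c_1|\asymp R$. Also,
$$c_2=(c_1+px)^2/q-px^2=c_1^2/q+O(dR).$$
For the pair in (A5) with $k=2$, part (i) gives
$$R^2\lesssim c_1^2|\nabla(1/q)|\lesssim\eta+dR,$$
as required. The argument has used only that $u$ and $u+v$ lie in $\mathcal K_{2M}$, have $r$ bounded derivatives, and have first components increasing at rate at least $1/M$. We may therefore exchange them to obtain the bound with $\operatorname{osc}y$.

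*Step 5: proof of (iii).* If $\operatorname{osc}c_2\le\sigma\Delta R$, then Lemma 2(i) and part (i) give $R^3\lesssim\eta$. Otherwise (A4) gives $\Delta R\lesssim\eta\chi(s)/s+\Delta s^r$. Take $s=(\zeta R)^{1/r}$, with a constant $\zeta$ small enough to absorb the last term. ∎

The last lemma shows that $\hat U$ is accurate in a strong and a weak norm at once, a form of the plug-in property of Bickel & Ritov (2003).

**Lemma 4.** *Assume Conditions 1, 3 and 4, and put $e=\hat U-(U-\bar U)$. Then $E\|e\|^2\lesssim\epsilon_n^2$. There is also a random variable $\Xi\geq 0$ with $E\Xi^2\lesssim1/n$ such that*
$$\Big|\int_Ie\,d\lambda_W\Big|\lesssim\Xi\,\chi\{\lambda_W(I)\}$$
*for both windows $W$ and all intervals $I\subset W$.*

*Proof.* We use the following consequence of Theorem 2.6.7 and Corollary 2.2.5 of van der Vaart & Wellner (1996). For fixed points $X_i$, fixed numbers $b_i$ and independent random signs $\varepsilon_i$, the supremum over boxes of $|\sum_i\varepsilon_ib_i1(X_i\in E)|$ has sub-Gaussian norm at most $C(\sum_ib_i^2)^{1/2}$.

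Put $\Upsilon=\max_S\Lambda(S)^{-1}\sum_ib_i^21(X_i\in S)$. There are at most $2^{j+1}$ slabs with $\Lambda(S)=2^{-j}$. A union bound gives
$$\operatorname{pr}_\varepsilon\big(n\|\mathbb P_n^{\varepsilon b}\|_\Box>y\Upsilon^{1/2}\big)\le\sum_{j\ge0}2^{j+2}\exp\{-cy^2(1+j\log2)\},$$
so $E_\varepsilon\|\mathbb P_n^{\varepsilon b}\|_\Box^2\lesssim\Upsilon/n^2$.

Now let the $(b_i,X_i)$ be independent, with $Eb_i^4\lesssim1$. Bound the maximum of the centred sums in $\Upsilon$ by their Euclidean norm. Each point lies in at most two slabs at each level, so
$$E\Upsilon\le\max_S\Lambda(S)^{-1}\sum_iE\{b_i^21(X_i\in S)\}+CJn^{1/2}.\tag{A6}$$
The last term is $O(n)$.

By Condition 1, $\Lambda$ has a density $w^*\le M$ with respect to the law of $X$. Symmetrization and (A6), with $b_i=w^*(X_i)$, give $E\|\mathbb P_n^{w^*}-\Lambda\|_\Box^2\lesssim1/n$. By the definition of $\hat w$, the same bound holds for $\nu_0=\mathbb P_n^{\hat w}-\Lambda$.

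Next condition on all the $X_i$, and take $b_i=\hat w_i\{Y_i-D(X_i)\}$. These variables are independent and centred. Since $\sum_i\hat w_i1(X_i\in S)\le n\Lambda(S)+n\|\nu_0\|_\Box$, the right side of (A6) is at most $C(n+nJ\|\nu_0\|_\Box)$, which has expectation $O(n)$. Symmetrization gives $E\|\mathbb P_n^b\|_\Box^2\lesssim1/n$.

By the fundamental theorem of calculus in each variable, $D$ and the components of $\mathbf z$ are signed mixtures of box indicators with bounded total mass. Multiplication by these functions is therefore bounded for $\|\cdot\|_\Box$. Hence
$$\nu=\mathbb P_n^{\hat wY}-D\Lambda=\mathbb P_n^b+D\nu_0$$
satisfies $E\|\nu\|_\Box^2\lesssim1/n$. Set $\Xi=n^{-1/2}+\|\nu\|_\Box$.

Replacing $\mathbb P_n^{\hat wY}$ by $D\Lambda$ in the definition of $\hat U$ gives the piecewise polynomial projection of $U-\bar U$, whose error is $O(J^{-r})$. The function $K_W(t,\cdot)$ is supported on one bin, where its supremum and variation are $O(J)$. Since $J^{-r}\asymp\epsilon_n\asymp n^{-1/2}J\chi(1/J)$, we obtain
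$$\|e\|\lesssim J\chi(1/J)\,\Xi.$$
This proves the first assertion. It also proves the second when $\lambda_W(I)\le1/J$, because $\chi(s)/s$ is decreasing.

The projection preserves integrals over bins. So if $I$ is dyadic with $\lambda_W(I)\ge1/J$, then $\int_Ie\,d\lambda_W$ equals $\int1(t\in I)\mathbf z\,d\nu$ for $W=B$, and $\int\{\lambda_A(I)-1(l\in I)\}\mathbf z\,d\nu$ for $W=A$. Both obey the required bound. A general interval is a union of at most two such dyadic intervals of each length and two pieces of bins. Finally, $\sum_{j:\,2^{-j}\le s}\chi(2^{-j})\lesssim\chi(s)$. ∎

## Appendix 2

### Proofs of the theorems

Our Poisson examples are specified on $[a,\tau]$. Their means are extended linearly to zero on $[0,a]$, which does not affect the data.

*Proof of Theorem 1.* (i) If two parameter values give the same law to the data, their functions $D$ agree $\Lambda$-almost everywhere. By continuity they agree on $A\times B\times\operatorname{supp}Q$. Fix $l\in A$ and $t\in B$ with $l<t$. The difference of the two functions $D(l,t,\cdot)$ is a sum of at most four exponentials with four real zeros, so it vanishes identically.

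The signed measure with mass $\mu_0(t)$ at $\beta(t)$ and mass $-\mu_0(l)$ at $\beta(l)$ is thus determined. If $\beta(t)=\beta(l)$, it is a single positive atom at this common value. Otherwise its positive and negative atoms give $\beta$ and $\mu_0$ at both times. This identifies $\beta$. If $\delta>0$, the second case occurs for some $(l,t)$, and the increments then determine $m$ throughout $\mathcal T$.

(ii) Let the values of $Z$ lie among $z_1<z_2<z_3$, and put $\zeta_j=z_j-z_2$. We seek functions $x$ and $y$ such that
$$te^{\kappa x(t)\zeta_j}-te^{\kappa y(t)\zeta_j}=2\kappa\zeta_j,\qquad j=1,2,3.$$
The equation for $j=2$ is automatic. For $\kappa\ne0$, the other two are equivalent to
$$\int_y^xe^{\kappa\zeta_1s}\,ds=\frac2t,\qquad\int_y^x\frac{e^{\kappa\zeta_3s}-e^{\kappa\zeta_1s}}{\kappa(\zeta_3-\zeta_1)}\,ds=0.$$
This system extends smoothly to $\kappa=0$, where it reads $x-y=2/t$ and $(x^2-y^2)/2=0$. Its solution there is $(1/t,-1/t)$, with Jacobian determinant $2/t$. The implicit function theorem and compactness give solutions that are smooth in $(t,\kappa)$, for $t\in[a,\tau]$ and small $\kappa$.

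For small $\kappa>0$, the means $t\exp\{\kappa x(t)(z-z_2)\}$ and $t\exp\{\kappa y(t)(z-z_2)\}$ satisfy (1) and Condition 3. They have equal time derivatives at each $z_j$, so the corresponding Poisson processes have the same increments in law. The coefficient $\kappa x$ is positive and decreasing, and $\kappa y$ is negative and increasing. ∎

*Proof of Theorem 2.* Write $e=(e_u,e_V)$, and let $\mathcal G$ be the event $\|e\|\le c$. For small $c$, on $\mathcal G$ the vector $v^*$ is feasible, and $u+v-v^*$ takes values in $\mathcal K_{2M}$ for every feasible $v$. By Lemma 4, $\operatorname{pr}(\mathcal G^c)\lesssim\epsilon_n^2\lesssim n^{-1/2}$.

The estimators $\hat\beta$ and $\hat\mu_0$ are bounded. So is $\hat v$: since $\int\hat u\,d\lambda_A=0$, every feasible $v$ belongs to $\mathcal K_M$. It therefore suffices to work on $\mathcal G$.

For feasible $v$, Taylor's theorem gives
$$F(\hat u+v)=F(u+v-v^*)+F'(u+v-v^*)e_u+O(\|e\|^2).$$
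The matrix $F'(u+v-v^*)$ is bounded and Lipschitz in $t$, uniformly in $v$. By integration by parts and Lemma 4, the middle term has $\|\cdot\|_*$-seminorm $O(\Xi)$, as does $e_V$. Since $\hat V=F(u)-\bar V+e_V$, the criterion (4) equals
$$\|F(u+v-v^*)-F(u)\|_*+O(\Xi+\|e\|^2)$$
uniformly over feasible $v$. Comparing $\hat v$ with $v^*$ gives
$$\eta:=\|F(u+\hat v-v^*)-F(u)\|_*\lesssim\Xi+\|e\|^2,\qquad E(\eta1_{\mathcal G})\lesssim n^{-1/2}.$$

Apply Lemma 3 to the shift $\hat v-v^*$. Here $x=\rho(\beta)$, so $R\ge\operatorname{osc}x\asymp\delta$. The maps in (3) are Lipschitz on $\mathcal K_{2M}$. Hence
$$\|\hat\beta-\rho^{-1}(y)\|\lesssim\|e\|,\qquad\|\hat\beta-\beta\|\lesssim\|e\|+\Delta,\qquad\|\hat\mu_0-\mu_0\|\lesssim\|e\|+|\hat v-v^*|.$$
Lemma 3(i) gives $\Delta\lesssim\eta\delta^{-2}$ and $|\hat v-v^*|\lesssim\eta\delta^{-3}$. Lemma 3(ii) gives $\Delta\le R\lesssim\delta+\eta^{1/2}$. Taking expectations proves (7) and the first bound in (6). The second follows by separating the cases $\delta\le n^{-1/6}$ and $\delta>n^{-1/6}$.

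Both $\operatorname{osc}x$ and $\operatorname{osc}y$ are at most $R$, so Lemma 3(ii) and $\epsilon_n=o(n^{-1/4})$ also give (8).

Finally, the first alternative in Lemma 3(iii) implies $\delta^3\lesssim\eta$. By Markov's inequality, its probability tends to zero when $n\delta^6\to\infty$. The second alternative gives (9), because $R\gtrsim\delta\ge n^{-1/6}$ for large $n$. ∎

*Proof of Theorem 3.* The Kullback–Leibler divergence between Poisson laws with means $\alpha$ and $\alpha'$ is at most
$$(\alpha-\alpha')^2/\{2\min(\alpha,\alpha')\}.\tag{A7}$$
For Poisson processes, the bound is the integral of this expression in the intensities. Discarding information cannot increase the divergence. If two laws have divergence at most $C$, any test between them has error probabilities summing to at least $e^{-C}/2$ (Tsybakov, 2009, Theorem 2.2). Thus two members of $\mathcal P(\delta_n)$ with bounded divergence make the distance between their coefficients unavoidable.

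(i) Let $P_\kappa$ be the law of the sample, with continuous observation on $[a,\tau]$, when $\mu_0(t)=t$ and $\beta(t)=\kappa/t$. With $s=\kappa z/t$, the intensity is $(1-s)e^s=1-s^2/2+O(|s|^3)$. For small $\kappa$ the model belongs to $\mathcal P$, and
$$\mathrm{KL}(P_\kappa,P_0)\lesssim n\kappa^4,\qquad\mathrm{KL}(P_\kappa,P_{-\kappa})\lesssim n\kappa^6.\tag{A8}$$
Take $\kappa=\delta_n/(1/a-1/\tau)$ and compare $P_\kappa$ with $P_{-\kappa}$.

For the other parts, let $g:[a,\tau]\to[-1,1]$ be smooth and let $0<\gamma\le1$. Compare the two parameter values
$$\mu_0=t,\quad\beta=\kappa g\Big(\frac{t+\gamma}t\Big)^{1/2};\qquad\quad\tilde\mu_0=t+\gamma,\quad\tilde\beta=\kappa g\Big(\frac t{t+\gamma}\Big)^{1/2}.\tag{A9}$$
The coefficient of $(\kappa gz)^k/k!$ in $\tilde m-m$ is
$$t^{k/2}(t+\gamma)^{1-k/2}-(t+\gamma)^{k/2}t^{1-k/2}.$$
It equals $\gamma$, $0$ and $-\gamma$ for $k=0,1,2$, and it and its derivative in $t$ are $O(\gamma C^k)$. Hence
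$$\tilde m-m=\gamma-\gamma\kappa^2g^2z^2/2+O(\gamma\kappa^3),\tag{A10}$$
and the intensities differ by $O(\gamma\kappa^3)$ on any interval where $g$ is constant. If $g$ takes both values $\pm1$, $\kappa=\delta_n/2$ and $\gamma$ is small, then both oscillations lie in $[\delta_n/2,2\delta_n]$, and $\|\beta-\tilde\beta\|\asymp\gamma\delta_n$.

(ii) Fix $g$ equal to $-1$ on $A$ and to $1$ on $B$. Both models belong to $\mathcal P$ when $\delta_0$ is small. The observed counts are determined by the design, the event times within the two windows, and the total $N(a_2)-N(a_1)$. The mean of this total is bounded below and, by (A10), changes by $O(\gamma\kappa^3)$. The divergence is therefore $O(n\gamma^2\kappa^6)$. Take $\gamma=cn^{-1/2}\delta_n^{-3}$.

(iii) Let $g$ be a rescaled smooth step that passes from $-1$ to $1$ on an interval $I\subset B'$ of length $C\kappa^{1/r}$. With $C$ large and then $\delta_0$ small, both coefficients and their first $r$ derivatives are small. Thus both models belong to $\mathcal P$, and their mean increments are at least $c(T-L)$.

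If $T$ lies to the left of $I$, the mean increments differ by $O\{\gamma\kappa^3(T-L)\}$. Otherwise $T-L\gtrsim1$. By (A10), the difference is then $O(\gamma\kappa^3)$ for $T$ to the right of $I$, and $O(\gamma\kappa^2)$ for $T\in I$. The last event has probability $O(\kappa^{1/r})$, so the divergence is $O(n\gamma^2\kappa^{4+1/r})$. Taking $\gamma=cn^{-1/2}\delta_n^{-2-1/(2r)}$ shows that $n^{-1/2}\delta_n^{-1-1/(2r)}$ is unavoidable.

For $\epsilon_n$, start from the model in (i) with oscillation $\delta_n$. Add to $\beta$ one of $k\asymp J$ smooth bumps with disjoint supports in $B'$, each of width of order $1/J$ and height $cJ^{-r}$. For small $c$ and large $n$, these models belong to $\mathcal P(\delta_n)$. Each has divergence at most $Cc^2nJ^{-2r-1}\le(\log k)/10$ from the initial model. By Fano's inequality, no rule identifies the bump with probability tending to one. Hence $J^{-r}\asymp\epsilon_n$ is unavoidable. The larger of the two errors is at least half their sum. ∎

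*Proof of Corollary 1.* The minimax rate follows from (6) and Theorem 3(i) with $\delta_n=n^{-1/6}$.

If $n\delta_n^4\to\infty$, reject constancy when $\hat\delta>(\delta_nn^{-1/4})^{1/2}$. This test is uniformly consistent by (8). If $n\delta_n^6\to\infty$, then (6) and (7) show that $E\|\hat\beta-\beta\|/\delta$ and $E\|\hat\mu_0-\mu_0\|$ tend to zero uniformly over $\delta\ge\delta_n$. In particular, the sign of $\hat\beta(\tau)-\hat\beta(a)$ recovers the direction of a monotone $\beta$.

For necessity, pass to a subsequence on which $n\delta_n^4$, or respectively $n\delta_n^6$, is bounded, and take $\kappa=C\delta_n$. The two bounds in (A8) rule out consistency in (i) and (iii). For (ii), use (A9) with $g=1$ and $\gamma=1$. Both oscillations are at least $\delta_n$, the baselines differ by one, and the divergence is $O(n\delta_n^6)$. All three comparisons allow continuous observation on $[a,\tau]$. ∎

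## References

Batenkov, D., Goldman, G. & Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10**, 515–572.

Bickel, P. J. & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–1053.

Böhnstedt, M., Gampe, J., Caljouw, M. A. A. & Putter, H. (2023). Incorporating delayed entry into the joint frailty model for recurrent events and a terminal event. *Lifetime Data Anal.* **29**, 585–607.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–233.

Dümbgen, L. & Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Guo, Y., Sun, D. & Sun, J. (2023). Regression analysis of panel count data with both time-dependent covariates and time-varying effects. *Statist. Sinica* **33**, 961–981.

Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

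Hu, X. J., Sun, J. & Wei, L. J. (2003). Regression parameter estimation from panel counts. *Scand. J. Statist.* **30**, 25–43.

Karlin, S. & Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, Y. & Yu, Z. (2019). A kernel regression model for panel count data with time-varying coefficients. arXiv:1903.10233. Published in *Statist. Sinica* **31** (2021), 1707–1725.

Wellner, J. A. & Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* **35**, 2106–2142.

Zhao, H., Tu, W. & Yu, Z. (2018). A nonparametric time-varying coefficient model for panel count data. *J. Nonparam. Statist.* **30**, 640–661.

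Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Am. Statist. Assoc.* **110**, 910–922.
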